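\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Convergence Rates of Dinkelbach Iterations for Nonsmooth Multiobjective Fractional Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a multiobjective fractional program with $p$ ratios is solved by iterating its parametric problem. When the parametric problem is scalarized by a weighted sum, the successive contraction factors are shown to lie in $\ell^{(p+1)/2}$, without convexity, smoothness or a constraint qualification. Conversely, every positive nonincreasing sequence of small norm in this space occurs for a linear fractional problem on a compact convex set. The worst-case number of steps to accuracy $\varepsilon$ is therefore $(\gamma+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ with $\gamma=(p+1)/2$. For the Chebyshev scalarization, $\gamma$ equals $(p+1)/2$ on convex problems and $p$ in general. An iteration based on the Nash product converges to a Pareto efficient value with $\gamma=1$ for every $p$, which is optimal. Every concave homogeneous scalarization other than a geometric mean has $\gamma\ge 3/2$. The weighted-sum and Nash iterations also converge quadratically under strict second-order KKT conditions, and terminate finitely for linear fractional problems on polytopes.
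\end{abstract}

\section{Introduction}\label{sec:1}

\emph{Multiobjective fractional programming} deals with several competing ratios, such as return per unit of risk or throughput per unit of power. Its main tool is the parametric problem, in which each ratio $f_i/F_i$ is replaced by a difference $f_i-s_iF_i$. For one ratio, this tool is also an algorithm: Dinkelbach's method \cite{Dinkelbach} solves the parametric problem, resets $s$ to the ratio just obtained, and repeats.

The single-ratio method is well understood. Schaible \cite{Schaible} proved its superlinear convergence. Radzik \cite{Radzik} and McCormick and Ervolina \cite{ME} derived global iteration bounds from the fact that the denominators decrease along the iteration. When the denominators lie in a fixed positive range, this argument gives $O(\Lambda(\varepsilon))$ steps for accuracy $\varepsilon$, where
\[
\Lambda(\varepsilon):=\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.
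\]
Accelerated and minimax-optimal updates of the scalar parameter were studied in \cite{DKNV,CZX,Minimax}. Crouzeix, Ferland and Schaible \cite{CFS} treated several ratios, but their method minimizes the largest ratio with a scalar parameter and is only linearly convergent in general. For multiobjective linear fractional problems, Valipour, Yaghoobi and Mashinchi \cite{VYM} gave an iterative parametric method and proved that it converges to an efficient solution. Chen, Liu, Lv, Ghosh and Yao \cite{CLLGY} considered the \emph{nonsmooth multiobjective fractional programming problem} (NMFP). They showed that a point is Pareto efficient exactly when it is Pareto efficient for the parametric problem $s$-MFP at its own value $s$, and used this to derive second-order sufficient conditions. They closed by suggesting that algorithms be built on $s$-MFP.

\begin{framed}
\noindent
The problem $s$-MFP is itself multiobjective, so an iteration has to choose among its efficient solutions, and the denominators need no longer decrease. We ask: \emph{how much of the speed of Dinkelbach's method survives with $p$ ratios, and does the answer depend on that choice?} We know of no earlier rate of convergence for these iterations when $p\ge2$.
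\end{framed}

We show that the worst-case number of steps is $(\gamma+o(1))\Lambda(\varepsilon)$, with the following values of $\gamma$.
\begin{center}
\begin{tabular}{lcc}
\hline
Scalarization of $s$-MFP & Convex problems & All problems\\
\hline
Weighted sum, or power mean of order $q\le 1$, $q\neq0$ & $(p+1)/2$ & $(p+1)/2$\\
Chebyshev & $(p+1)/2$ & $p$\\
Nash product & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
Superlinear convergence thus always survives. With a weighted sum, each additional objective costs half as many steps as the first, while with the Nash product it costs nothing to leading order. Geometric means are the only concave homogeneous scalarizations with the latter property. The value $(p+1)/2$ has a geometric origin: each denominator vector is separated from the convex hull of all later ones, and a cap of height $d$ in the unit ball of $\R^p$ has volume of order $d^{(p+1)/2}$.

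Section \ref{sec:2} defines the iterations and proves two lemmas. Section \ref{sec:3} contains the upper bounds. Section \ref{sec:4} constructs problems with prescribed contraction factors and deduces the table and the characterization of geometric means. Section \ref{sec:5} treats second-order conditions and finite termination, and Section \ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

We follow the notation of \cite{CLLGY}. Put $I:=\{1,\dots,p\}$. For $a,b\in\R^p$, the relation $a\leqq b$, the product $a*b$ and the quotient $a/b$ are componentwise. The symbols $\R^p_+$ and $\R^p_{++}$ stand for the nonnegative and positive orthants, $e_i$ for the unit vectors, and $\one$ for the vector of ones. We write $\Sigma:=\{\theta\in\R^p_+:\one^\top\theta=1\}$. On $\R^p$, $\|\cdot\|$ is the Euclidean norm.

\begin{framed}
\noindent
Let $U$ be an open subset of a Banach space $Z$, let $f,F:U\to\R^p$, and let $g,h$ be maps from $U$ to Euclidean spaces. With $X:=\{x\in U: g(x)\leqq0,\ h(x)=0\}$, the two problems are
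\[
\text{(NMFP)}\quad\min_{x\in X}\ \phi(x):=\frac{f(x)}{F(x)},
\qquad\qquad
\text{($s$-MFP)}\quad\min_{x\in X}\ f(x)-s*F(x).
\]
\begin{assumption}\label{ass}
The set $X$ is nonempty and compact, $f$ and $F$ are continuous on $X$, and $F(X)\subseteq[1,\kappa]^p$ for some $\kappa>1$.
\end{assumption}
\end{framed}

Assumption \ref{ass} is in force throughout. Its last part is only a normalization of positive denominators, since multiplying $f$ and $F$ by a common positive constant does not change the iterations below. For $s\in\phi(X)$, put
\[
G_s(x):=s*F(x)-f(x)=(s-\phi(x))*F(x),\qquad X(s):=\{x\in X:G_s(x)\geqq0\}.
\]
We call NMFP \emph{convex} if $X$ is convex and the components of $G_s$ are concave on $X$ for every $s\in\phi(X)$. This covers convex numerators with affine denominators, and nonnegative convex numerators with concave denominators.

\begin{definition}
The \emph{Pareto gap} and the \emph{weak gap} of $s\in\phi(X)$ are
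\[
\Delta(s):=\max_{x\in X(s)}\max_{i\in I}\,(s_i-\phi_i(x)),\qquad
\omega(s):=\max_{x\in X(s)}\min_{i\in I}\,(s_i-\phi_i(x)).
\]
\end{definition}

Both gaps are nondecreasing in $s$, and $0\le\omega\le\Delta$. A point $x\in X$ is Pareto efficient iff $\Delta(\phi(x))=0$, and weakly efficient iff $\omega(\phi(x))=0$.

\begin{definition}
A \emph{scalarization} is a continuous, concave, positively homogeneous function $\sigma:\R^p_+\to\R_+$ with $\sigma(\one)=1$.
\end{definition}

A scalarization is superadditive, hence nondecreasing, and $\min_i a_i\le\sigma(a)\le\max_i a_i$. The main examples are:
\begin{enumerate}
\item[(i)] the \emph{power means} $(\sum_i\lambda_ia_i^q)^{1/q}$, where $\lambda\in\Sigma\cap\R^p_{++}$ and $q\in(-\infty,1]\setminus\{0\}$, extended to the boundary by continuity; the case $q=1$ is the \emph{weighted sum};
\item[(ii)] the \emph{Chebyshev scalarization} $\min_i a_i$;
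\item[(iii)] the \emph{geometric means} $\prod_i a_i^{\lambda_i}$, where $\lambda\in\Sigma$ and $0^0:=1$.
\end{enumerate}

\begin{definition}\label{def:it}
The \emph{$\sigma$-iteration} starts from $x_0\in X$. Given $x_k$, it sets $s^k:=\phi(x_k)$ and takes for $x_{k+1}$ a solution of
\[
\eta_k:=\max\{\sigma(G_{s^k}(x)):x\in X(s^k)\}.
\]
Its \emph{contraction factors} are $\rho_k:=\eta_{k+1}/\eta_k$. If $\eta_k=0$, we put $x_{k+1}:=x_k$ and $\rho_k:=0$.
\end{definition}

For $p=1$ this is Dinkelbach's method. For a weighted sum, each step is Benson's efficiency test \cite{Benson} applied to $s^k$-MFP at $x_k$.

We write $F^k:=F(x_k)$ and $\delta^k:=s^k-s^{k+1}\geqq0$, so that $\eta_k=\sigma(\delta^k*F^{k+1})$. The values $s^k$ decrease to a limit $s^*$, and $\phi(x^*)=s^*$ at every cluster point $x^*$ of $(x_k)$. With $\underline\sigma:=\min_i\sigma(e_i)$, the definitions give
\begin{equation}\label{eq:gaps}
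\omega(s^k)\le\eta_k,\qquad \underline\sigma\,\Delta(s^k)\le\eta_k,\qquad
\eta_k/\kappa\le\|\delta^k\|_\infty\le\|s^k-s^*\|_\infty\le\Delta(s^k).
\end{equation}
Also $\rho_k\le1$, because $G_{s^{k+1}}\leqq G_{s^k}$ on $X$.

The first lemma replaces the monotonicity of the denominators in the single-ratio theory.

\begin{lemma}\label{lem:basic}
Suppose that $\eta_k>0$, and let
\[
E_k:=\{y\in[1,\kappa]^p:\sigma(\delta^k*y)\le\eta_k-\eta_{k+1}/\kappa\}.
\]
\begin{enumerate}
\item[\rm(i)] $F^m\in E_k$ for all $m\ge k+2$. If {\rm NMFP} is convex, then $\co\{F^m:m\ge k+2\}\subseteq E_k$.
\item[\rm(ii)] Every $y\in E_k$ has a coordinate with $y_i\le F_i^{k+1}-\rho_k/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $m\ge k+2$ we have $s^k-s^m\geqq\delta^k+\delta^{k+1}$. Hence the pair $(x,y)=(x_m,F^m)$ satisfies
\[
G_{s^k}(x)\geqq(\delta^k+\delta^{k+1})*y.
\]
In a convex problem, so does every convex combination $(x,y)$ of these pairs. In either case $x\in X(s^k)$ and $y\geqq\one\geqq F^{k+2}/\kappa$. Therefore
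\begin{equation}\label{eq:super}
\eta_k\ge\sigma(\delta^k*y)+\sigma(\delta^{k+1}*y)\ge\sigma(\delta^k*y)+\eta_{k+1}/\kappa .
\end{equation}

(ii) Put $t:=\min_i y_i/F_i^{k+1}$. Then $t\eta_k\le\sigma(\delta^k*y)\le\eta_k(1-\rho_k/\kappa)$. The claim follows since $F_i^{k+1}\ge1$.
\end{proof}

The second lemma concerns convexly separated sequences, a notion studied in \cite{AMST}. Its proof thickens the convex hulls by a ball, a device familiar from polytope approximation \cite{Dudley,BI}.

\begin{lemma}\label{lem:caps}
Let $z_0,z_1,\dots$ lie in a ball of radius $R>0$ in $\R^p$, and let $d_k:=\dist(z_k,\co\{z_m:m>k\})$. Then
\[
\sum_{k}d_k^{(p+1)/2}\le(14R)^{(p+1)/2}.
\]
\end{lemma}

\begin{proof}
By scaling, we may assume $R=1/2$, so that $d_k\le1$. For each $k$ with $d_k>0$, projection onto the closed convex hull gives a unit vector $u_k$ with $u_k^\top(z_m-z_k)\le-d_k$ for all $m>k$. Consider the cap
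\[
C_k:=\{z_k+y:\|y\|\le1,\ u_k^\top y>1-d_k\}.
\]
If $m>k$ and $\|y\|\le1$, then $u_k^\top(z_m+y-z_k)\le1-d_k$. Hence the caps are pairwise disjoint. They all lie in a ball of radius $3/2$.

Let $v_j$ be the volume of the unit ball of $\R^j$, with $v_0=1$. The closure of $C_k$ contains a cone of height $d_k$ whose base has radius $\sqrt{2d_k-d_k^2}\ge\sqrt{d_k}$. So $C_k$ has volume at least $v_{p-1}d_k^{(p+1)/2}/p$. Using $v_p\le2v_{p-1}$ and $2p\le3^{(p+1)/2}$, we obtain
\[
\sum_k d_k^{(p+1)/2}\le2p\,(3/2)^p\le(27/4)^{(p+1)/2}\le7^{(p+1)/2}.\qedhere
\]
\end{proof}

\section{Superlinear convergence of Dinkelbach iterations for NMFP}\label{sec:3}

This section shows that a fixed power of the contraction factors is summable, with a bound that does not depend on the problem.

\begin{theorem}[Summability]\label{thm:upper}
Every $\sigma$-iteration satisfies
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\rho_k^\gamma\le C^\gamma
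\qquad\text{and}\qquad
\eta_k\le\big(Ck^{-1/\gamma}\big)^k\eta_0\quad(k\ge1)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $\sigma$ is arbitrary, $\gamma=p$ and $C=\kappa^2$;
\item[\rm(ii)] $\sigma$ is a weighted sum or {\rm NMFP} is convex, $\gamma=(p+1)/2$ and $C=7\sqrt p\,\kappa(\kappa-1)$;
\item[\rm(iii)] $\sigma$ is a power mean of order $q$, $\gamma=(p+1)/2$, and $C$ depends only on $p,q,\kappa$;
\item[\rm(iv)] $\sigma$ is a geometric mean, $\gamma=1$ and $C=\ln\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
The second inequality in \eqref{eq:sum} follows from the first by the arithmetic--geometric mean inequality for $\rho_0^\gamma,\dots,\rho_{k-1}^\gamma$. In the first, only indices with $\rho_k>0$ matter, and these form an initial segment.

(i) Let $Q_k:=F^{k+1}+(-\rho_k/\kappa,0]^p\subseteq(0,\kappa]^p$. For $l>k$, Lemma \ref{lem:basic} gives an index $i$ with $F_i^{l+1}\le F_i^{k+1}-\rho_k/\kappa$, so $Q_l\cap Q_k=\emptyset$. Comparing volumes yields $\sum_k(\rho_k/\kappa)^p\le\kappa^p$.

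(ii) For a weighted sum, the set $E_k$ is convex. Thus, in both cases, $E_k$ contains $\co\{F^m:m\ge k+2\}$. By Lemma \ref{lem:basic}(ii), this hull is at distance at least $\rho_k/\kappa$ from $F^{k+1}$. Apply Lemma \ref{lem:caps} with $z_k=F^{k+1}$ and $R=\sqrt p\,(\kappa-1)/2$.

(iii) Let $\psi(y):=(y_1^q,\dots,y_p^q)$. Note that $\eta_k>0$ forces $\delta^k\in\R^p_{++}$ when $q<0$. Since $\sigma(\delta^k*y)^q$ is linear in $\psi(y)$, the set $\psi(E_k)$ is the intersection of a box and a half-space. It therefore contains $\co\{\psi(F^m):m\ge k+2\}$. The derivative of $t^q$ has modulus at least $|q|\kappa^{q-1}$ on $[1,\kappa]$. By Lemma \ref{lem:basic}(ii), the hull is at distance at least $|q|\kappa^{q-2}\rho_k$ from $\psi(F^{k+1})$. Apply Lemma \ref{lem:caps} with $z_k=\psi(F^{k+1})$.

(iv) Here $\sigma(a*b)=\sigma(a)\sigma(b)$. The first inequality of \eqref{eq:super}, with $y=F^{k+2}$, becomes
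\begin{equation}\label{eq:radzik}
\rho_k+\frac{\sigma(F^{k+2})}{\sigma(F^{k+1})}\le1 .
\end{equation}
Hence $\rho_k\le\ln\sigma(F^{k+1})-\ln\sigma(F^{k+2})$, and the sum telescopes.
\end{proof}

\begin{remark}
For $p=1$, \eqref{eq:radzik} is the inequality behind the classical analysis \cite{Radzik,ME}. Compactness enters Theorem \ref{thm:upper} only through the existence of the iterates.
\end{remark}

Combining Theorem \ref{thm:upper} with \eqref{eq:gaps} and the monotonicity of the gaps gives the following.

\begin{corollary}\label{cor:conv}
Every cluster point of a $\sigma$-iteration is weakly efficient. If $\underline\sigma>0$, as for power means with $q>0$, then every cluster point is Pareto efficient and
\[
\|s^{k+1}-s^*\|_\infty\le(\kappa/\underline\sigma)\,\rho_k\,\|s^k-s^*\|_\infty .
\]
In this case $s^k\to s^*$ Q-superlinearly.
\end{corollary}

\begin{example}
Let $X=[0,1]$, $f(x)=(0,x)$ and $F\equiv\one$. The iterations for $\min\{a_1,a_2\}$ and $\sqrt{a_1a_2}$ stop at $x_0=1$, which is only weakly efficient. So the condition $\underline\sigma>0$ cannot be dropped.
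\end{example}

This defect of the geometric mean can be removed without losing its speed. We use the Nash product \cite{Nash}, and treat vanishing factors as in the maximum Nash welfare rule of \cite{CKMPSW}.

\begin{definition}
The \emph{Nash iteration} sets $s^k:=\phi(x_k)$ and chooses a set $I_k\subseteq I$ that is maximal under inclusion among the supports of the vectors $G_{s^k}(x)$, $x\in X(s^k)$. It takes for $x_{k+1}$ a maximizer of $\prod_{i\in I_k}(G_{s^k}(x))_i$ on $X(s^k)$. If $I_k=\emptyset$, we put $x_{k+1}:=x_k$.
\end{definition}

\begin{theorem}[Nash iteration]\label{thm:nash}
The Nash iteration satisfies
\[
\Delta(s^k)\le\big(\kappa^{p/k}-1\big)^k\,\Delta(s^0)\qquad(k\ge1).
\]
In particular, each of its cluster points is Pareto efficient.
\end{theorem}

\begin{proof}
The maximal product at step $l$ is positive, so the support of $\delta^l$ contains $I_l$ and hence equals it. Let $x\in X(s^{l+1})$. The support of $s^l-\phi(x)=\delta^l+(s^{l+1}-\phi(x))$ also contains $I_l$ and hence equals it. Thus $s^{l+1}-\phi(x)$ vanishes outside $I_l$, and $I_{l+1}\subseteq I_l$. Comparing the products at $x$ and $x_{l+1}$ gives
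\begin{equation}\label{eq:nash}
\prod_{j\in I_l}\Big(1+\frac{s_j^{l+1}-\phi_j(x)}{\delta_j^l}\Big)\le\prod_{j\in I_l}\frac{F_j^{l+1}}{F_j(x)}
\qquad\text{for all }x\in X(s^{l+1}).
\end{equation}

Now fix $k\ge1$, a point $x\in X(s^k)$ and an index $i$ with $s_i^k>\phi_i(x)$. Then $i\in I_{k-1}\subseteq\dots\subseteq I_0$. Put
\[
r_l:=\delta_i^{l+1}/\delta_i^l\quad(0\le l\le k-2),\qquad r_{k-1}:=(s_i^k-\phi_i(x))/\delta_i^{k-1}.
\]
Apply \eqref{eq:nash} to $x_{l+2}$ for $l\le k-2$ and to $x$ for $l=k-1$. Keep only the factor $j=i$ on the left, and multiply these $k$ inequalities. For each $j$, the indices $l$ with $j\in I_l$ form an initial segment. So the right-hand factors belonging to $j$ telescope to a number at most $\kappa$. This gives $\prod_l(1+r_l)\le\kappa^p$. By convexity of $t\mapsto\ln(1+e^t)$,
\[
1+\Big(\prod_l r_l\Big)^{1/k}\le\Big(\prod_l(1+r_l)\Big)^{1/k}\le\kappa^{p/k}.
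\]
Since $\prod_l r_l=(s_i^k-\phi_i(x))/\delta_i^0$ and $\delta_i^0\le\Delta(s^0)$, the estimate follows. Finally, $\Delta(s^*)\le\Delta(s^k)\to0$.
\end{proof}

\begin{remark}
The sets $I_k$ can be found by trying subsets of $I$ in order of decreasing size. A subset whose maximal product is zero never has to be tried again. Hence the number of extra subproblems over the whole run is bounded in terms of $p$ alone. For a convex problem, each subproblem is equivalent to maximizing a concave geometric mean over a convex set.
\end{remark}

\section{Sharp iteration bounds for NMFP}\label{sec:4}

This section proves a converse of Theorem \ref{thm:upper}. For $a\in\R^p_{++}$, the superdifferential of $\sigma$ is
\[
\partial\sigma(a)=\{w\in\R^p_+:\ w^\top a=\sigma(a),\ \ w^\top b\ge\sigma(b)\text{ for all }b\in\R^p_+\}.
\]
It is unchanged when $a$ is multiplied by a positive number.

\begin{definition}\label{def:share}
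For $M\ge1$, the set of \emph{shares} of $\sigma$ is
\[
\Theta_M:=\{w*a/\sigma(a):a\in[1,M]^p,\ w\in\partial\sigma(a)\}\subseteq\Sigma .
\]
We say that $\sigma$ has \emph{share dimension at least $d$} if there are $M\ge1$ and $c_0>0$ such that, for every $r\in(0,1]$, the set $\Theta_M$ contains at least $c_0r^{-d}$ points at mutual distances at least $r$.
\end{definition}

Every scalarization has share dimension at least $0$.

\begin{lemma}\label{lem:share}
\begin{enumerate}
\item[\rm(i)] Power means and the Chebyshev scalarization have share dimension at least $p-1$.
\item[\rm(ii)] Every scalarization that is not a geometric mean has share dimension at least $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For the Chebyshev scalarization, $\Theta_1=\partial\sigma(\one)=\Sigma$. For a power mean, take any $\theta\in\Sigma$ with $\theta\geqq\one/(2p)$ and put $a_i:=(\theta_i/\lambda_i)^{1/q}$. Then $\sigma(a)=1$ and $\nabla\sigma(a)*a=\theta$. The ratios $a_i/a_j$ are bounded independently of $\theta$, so some $\Theta_M$ contains this $(p-1)$-dimensional simplex of vectors $\theta$.

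(ii) On $\R^p_{++}$, the map $\partial\sigma$ is upper semicontinuous with nonempty compact convex values \cite[Theorem 23.4, Corollary 24.5.1]{Rock}. So is the map $a\mapsto\{w*a/\sigma(a):w\in\partial\sigma(a)\}$. Such a map sends connected sets to connected sets, so each $\Theta_M$ is connected.

If some $\Theta_M$ has two points at distance $D>0$, then it has a point at every distance in $[0,D]$ from the first of them. It therefore contains at least $D/r$ points at mutual distances at least $r$.

Otherwise, the increasing sets $\Theta_M$ all equal one singleton $\{\lambda\}$. Then $\partial\sigma(a)=\{\sigma(a)\lambda/a\}$ for all $a\in\R^p_{++}$. Thus $\sigma$ is differentiable there \cite[Theorem 25.1]{Rock}, with $\nabla\ln\sigma(a)=\lambda/a$. As $\sigma(\one)=1$, it is the geometric mean with weights $\lambda$.
\end{proof}

\begin{theorem}[Prescribed contraction factors]\label{thm:lower}
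Fix $\kappa>1$, and suppose that either
\begin{enumerate}
\item[\rm(a)] $\sigma$ has share dimension at least $d$, and $\gamma=1+d/2$; or
\item[\rm(b)] $\sigma$ is the Chebyshev scalarization, and $\gamma=p$.
\end{enumerate}
Then there is $c>0$ with the following property. For every positive nonincreasing sequence $(\rho_k)$ with $\sum_k\rho_k^\gamma\le c$, there are a compact set $X\subseteq\R^{2p}$, linear maps $f,F$ and a point $x_0\in X$ such that:
\begin{enumerate}
\item[\rm(i)] $F(X)\subseteq[1,\kappa]^p$ and $\phi(X)\subseteq[0,1]^p$, and $X$ is convex in case {\rm(a)};
\item[\rm(ii)] the $\sigma$-iteration from $x_0$ is unique, and its contraction factors are exactly $(\rho_k)$;
\item[\rm(iii)] $\omega(s^k)\ge c\,\rho_0\cdots\rho_{k-1}$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first treat case (a). Take $M$ and $c_0$ from Definition \ref{def:share}, and put
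\[
\tau:=\min\{1,\tfrac12\ln\kappa\},\qquad L:=6\kappa M^2/\tau .
\]
Since $\rho_0\le c^{1/\gamma}$, we may assume $4pL\rho_0\le1$. In particular, $\rho_k\le1/2$ and $\tau L\rho_k\le1$ for all $k$.

\emph{Step 1: shares and levels.} Split the indices into consecutive blocks $b=0,1,\dots$ as follows. If block $b$ starts at $k_b$, where $k_0=0$, put $r_b:=2\sqrt{L\rho_{k_b}}\le1$ and give the block the length $n_b:=\lceil c_0r_b^{-d}\rceil$. Then
\begin{equation}\label{eq:block}
n_b\ge c_1\rho_{k_b}^{1-\gamma},
\end{equation}
with $c_1>0$ independent of the sequence. To the indices $k$ of block $b$, assign points $\theta^k\in\Theta_M$ at mutual distances at least $r_b$, and the common level
\[
t_k:=1-L\sum_{b'<b}\rho_{k_{b'}}.
\]

The blocks with $\rho_{k_{b+1}}<\rho_{k_b}/2$ contribute at most $2\rho_0$ to $\sum_b\rho_{k_b}$. On any other block, the sum of $\rho_k^\gamma$ is at least $n_b(\rho_{k_b}/2)^\gamma\ge c_12^{-\gamma}\rho_{k_b}$. Hence
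\[
\sum_b\rho_{k_b}\le2c^{1/\gamma}+2^\gamma c/c_1\le1/L
\]
when $c$ is small, and so all $t_k$ lie in $[0,1]$. Whether or not $k$ and $l$ belong to the same block, we have
\begin{equation}\label{eq:sep}
\tfrac14\|\theta^k-\theta^l\|^2+t_k-t_l\ge L\rho_k\qquad(l>k).
\end{equation}

\emph{Step 2: denominators.} Put $F^0:=\one$ and
\[
F_i^{k+1}:=\exp\Big(\tau\big(\theta_i^k+\tfrac12-\tfrac12\|\theta^k\|^2+t_k\big)\Big).
\]
The exponent lies in $[0,2\tau]$, so $F^{k+1}\in[1,\kappa]^p$. Fix $l>k$, and write $y_i:=\ln(F_i^{l+1}/F_i^{k+1})$ and $D:=\|\theta^k-\theta^l\|$. Direct computation gives
\[
\sum_i\theta_i^ky_i=-\tau\big(\tfrac12D^2+t_k-t_l\big),\qquad \max_i y_i-\min_i y_i\le\sqrt2\,\tau D .
\]
Hoeffding's lemma \cite{Hoeffding} states that, for $\theta\in\Sigma$,
\[
\ln\sum_i\theta_ie^{y_i}\le\sum_i\theta_iy_i+\tfrac18\big(\max_i y_i-\min_i y_i\big)^2 .
\]
With $\tau\le1$ and \eqref{eq:sep}, it yields $\sum_i\theta_i^ke^{y_i}\le e^{-\tau L\rho_k}$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
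\begin{equation}\label{eq:den}
\sum_i\theta_i^k\,\frac{F_i^m}{F_i^{k+1}}\le1-3\kappa M^2\rho_k\qquad(m\ge k+2).
\end{equation}

\emph{Step 3: the problem.} Write $\theta^k=w^k*a^k$ with $\sigma(a^k)=1$, $a^k\in[1/M,M]^p$ and $w^k\in\partial\sigma(a^k)$. Then $\one^\top w^k\le M$. Define
\[
\eta_k:=\frac{\rho_0\cdots\rho_{k-1}}{2M},\qquad
\delta^k:=\eta_k\,\frac{a^k}{F^{k+1}},\qquad
s^0:=\one,\qquad s^{k+1}:=s^k-\delta^k .
\]
As $\rho_l\le1/2$, we have $\sum_{l\ge k}\delta_i^l\le2M\eta_k$. In particular, $s^k\in[0,1]^p$. Let $f$ and $F$ be the projections of $\R^p\times\R^p$ onto its first and second factors, and put
\[
x_k:=(s^k*F^k,F^k),\qquad X:=\cl\co\{x_k:k\ge0\}.
\]
Then $\phi(x_k)=s^k$. The linear inequalities $0\leqq f\leqq F$ and $\one\leqq F\leqq\kappa\one$ pass to $X$, which proves (i).

\emph{Step 4: the iteration.} Consider the linear function $\ell_k(x):=(w^k)^\top G_{s^k}(x)$. We have $\ell_k(x_{k+1})=\eta_k$, and $\ell_k(x_m)\le0$ for $m\le k$. For $m\ge k+2$, write $s^k-s^m=\delta^k+(s^{k+1}-s^m)$ and use \eqref{eq:den} to get
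\[
\ell_k(x_m)\le\eta_k(1-3\kappa M^2\rho_k)+2\kappa M^2\eta_{k+1}\le\eta_k-\eta_{k+1}.
\]
Thus $\ell_k\le\eta_k-\eta_{k+1}$ on the compact set $X':=\cl\co\{x_m:m\ne k+1\}$. Since $X=\co(\{x_{k+1}\}\cup X')$, the point $x_{k+1}$ is the unique maximizer of $\ell_k$ on $X$.

Now $\sigma(G_{s^k}(x))\le\ell_k(x)$ on $X(s^k)$, with equality at $x_{k+1}\in X(s^k)$. Hence $x_{k+1}$ is the unique solution of the $k$th subproblem, whose value is $\eta_k$. This proves (ii). Finally, $\omega(s^k)\ge\min_i\delta_i^k\ge\eta_k/(\kappa M)$, which gives (iii) once $c\le1/(2\kappa M^2)$.

\emph{Case} (b). Take $M=1$, with $\tau$ and $L$ as above. In Step 1, use points $\theta^k\in\Sigma$, the separation $r_b:=2pL\rho_{k_b}\le1$ and the lengths $n_b:=\lceil c_0r_b^{1-p}\rceil$, where $c_0$ is a packing constant for $\Sigma$. Then \eqref{eq:block} holds with $\gamma=p$, so again $t_k\in[0,1]$. In place of \eqref{eq:sep} we obtain
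\[
\tfrac1{2p}\|\theta^k-\theta^l\|+t_k-t_l\ge L\rho_k\qquad(l>k).
\]
Put $F^0:=\one$ and $F_i^{k+1}:=\exp(\tau(\theta_i^k+t_k))\in[1,\kappa]$. The coordinates of $\theta^l-\theta^k$ sum to zero, so the smallest is at most $-\|\theta^k-\theta^l\|/(2p)$. Therefore
\[
\min_i F_i^m/F_i^{k+1}\le e^{-\tau L\rho_k}\le1-3\kappa\rho_k\qquad(m\ge k+2).
\]
Carry out Step 3 with $a^k:=\one$ and $X:=\cl\{x_k:k\ge0\}$. The continuous function $\ell_k(x):=\min_i(G_{s^k}(x))_i$ equals $\eta_k$ at $x_{k+1}$ and is nonpositive at $x_m$ for $m\le k$. For $m\ge k+2$,
\[
\ell_k(x_m)\le\eta_k(1-3\kappa\rho_k)+2\kappa\eta_{k+1}\le\eta_k-\eta_{k+1}.
\]
So $x_{k+1}$ is its unique maximizer on $X$, and (i)--(iii) follow as before.
\end{proof}

We can now count steps. Fix $p$, $\kappa>1$, an iteration, and a class of problems satisfying Assumption \ref{ass} and $\phi(X)\subseteq[0,1]^p$. Let $N_\omega(\varepsilon)$ be the least $k$ such that $\omega(s^k)\le\varepsilon$ for every run on every problem of the class. Define $N_\Delta(\varepsilon)$ in the same way with the Pareto gap.

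\begin{theorem}[Worst-case number of steps]\label{thm:main}
As $\varepsilon\downarrow0$, the following hold.
\begin{enumerate}
\item[\rm(i)] For a power mean, $N_\omega(\varepsilon)\sim\frac{p+1}2\Lambda(\varepsilon)$, both on all problems and on convex problems. If $q>0$, and in particular for a weighted sum, the same holds for $N_\Delta$.
\item[\rm(ii)] For the Chebyshev scalarization, $N_\omega(\varepsilon)\sim p\,\Lambda(\varepsilon)$ on all problems, and $N_\omega(\varepsilon)\sim\frac{p+1}2\Lambda(\varepsilon)$ on convex problems.
\item[\rm(iii)] For the Nash iteration, $N_\Delta(\varepsilon)\sim N_\omega(\varepsilon)\sim\Lambda(\varepsilon)$ on both classes.
\item[\rm(iv)] For a geometric mean, $N_\omega(\varepsilon)\sim\Lambda(\varepsilon)$ on both classes. For every other scalarization, $N_\omega(\varepsilon)\ge(\frac32-o(1))\Lambda(\varepsilon)$ already on convex problems.
\end{enumerate}
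\end{theorem}

\begin{proof}
Let $\gamma$ be the claimed coefficient of $\Lambda(\varepsilon)$. For the upper bounds, use Theorem \ref{thm:upper} with \eqref{eq:gaps} and $\eta_0\le\kappa$, or Theorem \ref{thm:nash} with $\kappa^{p/k}-1=O(1/k)$. In each case the relevant gap is at most
\[
\exp\big(-\gamma^{-1}k\ln k+O(k)\big),
\]
uniformly over the class.

For the lower bounds, apply Theorem \ref{thm:lower} to
\[
\rho_k:=c'(k+1)^{-1/\gamma}\big(\ln(k+2)\big)^{-2}
\]
with a small $c'>0$. Use case (b) for the first assertion of (ii). Otherwise use case (a), with $d=p-1$ or $d=1$ from Lemma \ref{lem:share}, or with $d=0$ for geometric means. We obtain a single problem on which
\[
\Delta(s^k)\ge\omega(s^k)\ge\exp\big(-(\gamma^{-1}+o(1))k\ln k\big).
\]
On the problem built for the equally weighted geometric mean, all $\eta_k$ are positive, so the Nash iteration produces the same points. Inverting the upper and lower estimates proves the theorem.
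\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] No choice of efficient solutions of $s^k$-MFP gives a coefficient below $1$. To see this, take the problem constructed for $p=1$ and repeat its objective $p$ times. Then $x_{k+1}$ is the only weakly efficient solution of $s^k$-MFP.
\item[(ii)] Replacing $X$ by $\co\{x_0,\dots,x_n\}$ in case (a) preserves the first $n$ steps, and the bound on $\omega(s^k)$ for $k<n$. So the asymptotics for convex problems also hold for linear fractional problems on polytopes in $\R^{2p}$.
\item[(iii)] Adapting the weights of a weighted sum to the past iterates does not help. Suppose that $\lambda^k$ is a function of $x_0,\dots,x_k$ with values in a fixed compact subset of $\Sigma\cap\R^p_{++}$. Choose the shares $\theta^k\geqq\one/(2p)$ in advance, and in Step 3 take successively $w^k=\lambda^k$ and $a^k=\theta^k/\lambda^k$. One constant $M$ serves for all $k$, and the lower bound $(p+1)/2$ persists.
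\end{enumerate}
\end{remark}

\section{Second-order conditions and local convergence}\label{sec:5}

The preceding rates need no regularity at the limit. This section shows how a growth condition for $s^*$-MFP improves them. Put $S:=X(s^*)$.

\begin{framed}
\begin{assumption}\label{ass:loc}
The sequence $(x_k)$ is generated by a weighted-sum iteration or by the Nash iteration, and $F$ is Lipschitz continuous on $X$.
\end{assumption}
\end{framed}

By Corollary \ref{cor:conv} and Theorem \ref{thm:nash}, the value $s^*$ is then Pareto efficient. Hence $\phi=s^*$ on $S$. By compactness, $\dist(x_k,S)\to0$.

\begin{theorem}[Order of convergence]\label{thm:local}
Let Assumption \ref{ass:loc} hold. Suppose that there are $\beta\ge1$ and $K>0$ such that
\begin{equation}\label{eq:growth}
\dist(x,S)^\beta\le K\max_{i\in I}\big(f_i(x)-s_i^*F_i(x)\big)
\end{equation}
for all $x\in X$ near $S$. If $\beta>1$, then $\|s^{k+1}-s^*\|=O\big(\|s^k-s^*\|^{\beta/(\beta-1)}\big)$. If $\beta=1$, then $x_k$ is Pareto efficient for some finite $k$.
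\end{theorem}

\begin{proof}
Put $u^k:=s^k-s^*\geqq0$, and let $x^*\in S$ be a nearest point to $x_{k+1}$. For a weighted sum, comparing $x^*$ with $x_{k+1}$ in the $k$th subproblem gives
\[
\lambda^\top(u^{k+1}*F^{k+1})\le\lambda^\top\big(u^k*(F^{k+1}-F(x^*))\big).
\]
For the Nash iteration, $u^{k+1}$ vanishes outside $I_k$, and \eqref{eq:nash} with $\delta^k\leqq u^k$ gives
\[
u_i^{k+1}\le u_i^k\Big(\prod_{j\in I_k}\frac{F_j^{k+1}}{F_j(x^*)}-1\Big)\qquad(i\in I_k).
\]
In both cases, there are constants $C_1,C_2$ such that, for large $k$,
\[
\|u^{k+1}\|\le C_1\|u^k\|\dist(x_{k+1},S)\le C_2\|u^k\|\,\|u^{k+1}\|^{1/\beta}.
\]
For $\beta>1$ this is the claim. For $\beta=1$ it forces $u^{k+1}=0$ once $C_2\|u^k\|<1$.
\end{proof}

\begin{corollary}[Quadratic convergence]
Let Assumption \ref{ass:loc} hold, let $Z=\R^n$, and let $f,F,g,h$ be of class $C^2$. Suppose that, for each $x^*\in S$ and each nonzero $v$ in the contingent cone of $X$ at $x^*$ with $\nabla(f-s^**F)(x^*)v\leqq0$, there are multipliers $\xi\geqq0$, $\mu\geqq0$ and $\nu$ such that $\mathcal L:=\xi^\top(f-s^**F)+\mu^\top g+\nu^\top h$ satisfies
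\[
\mu^\top g(x^*)=0,\qquad\nabla\mathcal L(x^*)=0,\qquad v^\top\nabla^2\mathcal L(x^*)v>0 .
\]
Then $\|s^{k+1}-s^*\|=O(\|s^k-s^*\|^2)$.
\end{corollary}

\begin{proof}
We verify \eqref{eq:growth} with $\beta=2$ by the standard argument. If it fails, there are $y_j\in X\setminus S$ and $x^*\in S$ with $t_j:=\|y_j-x^*\|\to0$ and $\max_i(f_i-s_i^*F_i)(y_j)\le t_j^2/j$. We may assume that $(y_j-x^*)/t_j\to v$, and this $v$ is a direction as in the hypothesis. Feasibility gives $\mathcal L(y_j)\le o(t_j^2)$. Taylor's formula gives $\mathcal L(y_j)=\frac12t_j^2\,v^\top\nabla^2\mathcal L(x^*)v+o(t_j^2)$, a contradiction.
\end{proof}

The hypothesis holds, in particular, if the second-order strong KKT conditions of \cite[Theorem 3.2]{CLLGY} hold on $S$ with strict inequality in all nonzero critical directions.

\begin{corollary}[Finite termination]
If $X$ is a polytope in $\R^n$ and $f,F$ are affine, then the weighted-sum iteration and the Nash iteration reach a Pareto efficient solution in finitely many steps.
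\end{corollary}

\begin{proof}
The set $S=\{x\in X:f(x)-s^**F(x)\leqq0\}$ is a nonempty polyhedron. By Hoffman's theorem \cite{Hoffman}, the distance to $S$ is at most a constant times the largest violation of its defining inequalities. On $X$ this is \eqref{eq:growth} with $\beta=1$, because the maximum in \eqref{eq:growth} is nonnegative by efficiency of $s^*$.
\end{proof}

\section{Conclusions}\label{sec:6}

Iterating the parametric problem $s$-MFP gives superlinear convergence for any number of ratios, and the exact worst-case rate depends on how $s$-MFP is scalarized. Relative to the single-ratio method, the number of steps is multiplied by $(p+1)/2$ for weighted sums, and by $p$ for the Chebyshev scalarization on nonconvex problems. The Nash iteration converges to a Pareto efficient value with no loss to leading order, and geometric means are the only scalarizations without such a loss.

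These bounds count exactly solved subproblems, are asymptotic for fixed $p$ and $\kappa$, and concern the update $s^k=\phi(x_k)$. It remains to find the sharp dependence on $\kappa$, and to decide whether the accelerated scalar updates of \cite{DKNV,CZX,Minimax} have multiobjective counterparts.

\begin{thebibliography}{99}\small

\bibitem{AMST} Artstein, S., Milman, V., Szarek, S., Tomczak-Jaegermann, N.: On convexified packing and entropy duality. Geom. Funct. Anal. 14, 1134--1141 (2004)

\bibitem{Benson} Benson, H.P.: Existence of efficient solutions for vector maximization problems. J. Optim. Theory Appl. 26, 569--580 (1978)

\bibitem{BI} Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Siberian Math. J. 16, 852--853 (1975)

\bibitem{CKMPSW} Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.: The unreasonable fairness of maximum Nash welfare. ACM Trans. Econ. Comput. 7(3), Article 12 (2019)

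\bibitem{CZX} Chen, H., Zheng, C., Xia, Y.: Accelerated Dinkelbach method. arXiv:2510.26257

\bibitem{CLLGY} Chen, J., Liu, L., Lv, Y., Ghosh, D., Yao, J.-C.: Second-order strong optimality and second-order duality for nonsmooth constrained multiobjective fractional programming problems. arXiv:2403.10093

\bibitem{CFS} Crouzeix, J.-P., Ferland, J.A., Schaible, S.: An algorithm for generalized fractional programs. J. Optim. Theory Appl. 47, 35--49 (1985)

\bibitem{DKNV} Dadush, D., Koh, Z.K., Natura, B., V\'egh, L.A.: An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. Math. Oper. Res. 48 (2023)

\bibitem{Dinkelbach} Dinkelbach, W.: On nonlinear fractional programming. Management Sci. 13, 492--498 (1967)

\bibitem{Dudley} Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227--236 (1974)

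\bibitem{Hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30 (1963)

\bibitem{Hoffman} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263--265 (1952)

\bibitem{ME} McCormick, S.T., Ervolina, T.R.: Computing maximum mean cuts. Discrete Appl. Math. 52, 53--70 (1994)

\bibitem{Minimax} Minimax-optimal root finding for monotone concave functions. Preprint, arXiv:2612.46638

\bibitem{Nash} Nash, J.F.: The bargaining problem. Econometrica 18, 155--162 (1950)

\bibitem{Radzik} Radzik, T.: Newton's method for fractional combinatorial optimization. In: Proc. 33rd IEEE Symposium on Foundations of Computer Science, 659--669 (1992)

\bibitem{Rock} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{Schaible} Schaible, S.: Fractional programming. II, On Dinkelbach's algorithm. Management Sci. 22, 868--873 (1976)

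\bibitem{VYM} Valipour, E., Yaghoobi, M.A., Mashinchi, M.: An iterative approach to solve multiobjective linear fractional programming problems. Appl. Math. Model. 38, 38--49 (2014)

\end{thebibliography}

\end{document}
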